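\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{aprop}{Proposition}
\renewcommand{\theaprop}{A.\arabic{aprop}}

\begin{document}

\begin{frontmatter}
\title{Coverage properties of the Weibull posterior for censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For complete or Type II censored Weibull samples, credible limits under the reference prior are exact confidence limits. The invariance argument behind this fact breaks down when the test stops at a fixed time (Type I censoring). We prove that exactness nevertheless survives up to a single failure, with both parameters unknown and for every sample size and censoring time. Two independent, exactly uniform pivots lie between the posterior probabilities computed from the data and those computed after one censored unit is recorded as a failure. This gives credible limits for the shape with guaranteed coverage, an exact test for the shape, and guaranteed intervals for the scale and all quantiles whose asymptotic length is arbitrarily close to the efficient one. The pivots also exist for the lognormal and Fr\'echet distributions, for data with a detection limit, and for hybrid censored Weibull samples. In contrast, under general random censoring no prior with a positive density can guarantee any positive coverage.
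\end{abstract}
\end{frontmatter}

\section{Introduction}

A lifetime $X$ has the Weibull distribution with scale parameter $\eta>0$ and shape parameter $\beta>0$ if
\begin{equation}\label{weibull}
P(X>x)=\exp\{-(\eta x)^\beta\},\qquad x>0 .
\end{equation}
Life tests based on this model often end after only a few failures. Large-sample approximations are then unreliable, and objective Bayesian methods are an attractive alternative.

Sun \cite{sun} derived several objective priors for (\ref{weibull}), including the reference prior $1/(\eta\beta)$. Ramos and Ramos \cite{ramos} determined which of the usual objective priors give a proper posterior under right censoring. They also showed that the posterior moments of the scale are then infinite (see also \cite{sunspeckman}), so these posteriors must be summarized by probabilities and credible limits. Propriety ensures that such limits exist. It does not say how often they contain the true parameter.

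For complete and Type II censored samples the answer is classical. The reference prior is a right Haar measure, and its credible limits are exact confidence limits \cite{fisher,pitman,hora,bogdanoff,lawless}. A fixed censoring time destroys the group structure on which this rests, and the intervals in common use for Type I censoring are approximate \cite{jeng}. The support for Bayesian limits comes from asymptotic expansions \cite{welch,sweeting} and from simulation, most recently by Tian et al.\ \cite{tian}. One can still calibrate a test by simulating at each parameter value, as Cahoon and Martin \cite{cahoon} do, or by conditioning on statistics that are sufficient for a given shape. Neither device says anything about the posterior. To our knowledge, no finite-sample coverage guarantee has been available for an objective Weibull posterior with Type I censoring and unknown shape.

We prove such a guarantee. The whole effect of Type I censoring on the classical posterior pivots is bounded by the effect of changing one censoring indicator. The proof replaces invariance by an integration by parts, in which the boundary terms from samples with $m$ and $m+1$ failures cancel.

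Adding one event is an old idea in problems without a nuisance parameter. It appears in Garwood's Poisson limits \cite{garwood} and in the limits for an exponential mean of Epstein \cite{epstein} and Fairbanks et al.\ \cite{fairbanks}. Gaffke's nonparametric bound for a mean has a similar form \cite{gaffke,ming}. Randomizing between two adjacent outcomes to get an exact pivot goes back to Stevens \cite{stevens}. What is new here is that one added failure suffices for both parameters jointly, and for the shape after the scale has been integrated out.

Section 2 states the main theorem. Section 3 applies it to different priors and to the scale parameter, and shows what goes wrong under random censoring. Section 4 treats other distributions and censoring schemes, and Section 5 discusses what remains open.

\section{Posterior distribution}

Let $X_1,\ldots,X_n$, $n\ge2$, be independent with distribution (\ref{weibull}), and fix a censoring time $c>0$. We observe $t_i=\min(X_i,c)$ and $\delta_i=I(X_i\le c)$. Put $m=\sum_i\delta_i$ and $T(\beta)=\sum_i t_i^\beta$. Under the prior $1/(\eta\beta)$, the marginal posterior of the shape is
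\begin{equation}\label{marginal}
\pi(\beta|\bt)\propto \beta^{m-2}\,T(\beta)^{-m}\prod_{i=1}^n t_i^{\delta_i\beta},
\end{equation}
which is proper almost surely when $m\ge2$ \cite{ramos}. Given $\beta$, the posterior distribution function of $\eta^\beta T(\beta)$ is $F_m$, the Gamma$(m,1)$ distribution function. The posterior is therefore determined by its Rosenblatt transform \cite{rosenblatt}
\begin{equation*}
G(\eta,\beta)=F_m\big(\eta^\beta T(\beta)\big),\qquad R(\beta)=\int_0^\beta\pi(b|\bt)\,db .
\end{equation*}

If $m<n$, the \emph{augmented sample} is obtained by recording one censored unit as a failure at time $c$. If $m=n$, it is the original sample. A superscript $+$ denotes a quantity computed from the augmented sample. Thus, for $m<n$,
\begin{equation}\label{augmented}
\pi^+(\beta|\bt)\propto\frac{\beta c^\beta}{T(\beta)}\,\pi(\beta|\bt),\qquad G^+(\eta,\beta)=F_{m+1}\big(\eta^\beta T(\beta)\big).
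\end{equation}
The improper cases are covered by setting $R=1$ if $m\le1$, and $G=1$, $R^+=0$ if $m=0$. The next theorem is proved in Appendix B.

\begin{theorem}\label{main}
Let $n\ge2$ and $c>0$, and let $(\eta,\beta)$ be the true parameter. There are random variables $U$ and $V$, constructed from the data, the parameter and an auxiliary randomization, with the following properties.
\begin{itemize}
\item[(i)] $U$ and $V$ are independent and uniform on $(0,1)$.
\item[(ii)] Almost surely, $G^+(\eta,\beta)\le U\le G(\eta,\beta)$ and $R^+(\beta)\le V\le R(\beta)$.
\item[(iii)] The construction of $V$ does not involve $\eta$.
\end{itemize}
\end{theorem}

The construction is explicit. If $m=n$, then $(U,V)=(G,R)$. If $m=0$, the pair is uniform on $[G^+,1]\times[0,1]$. In the other cases:
\begin{itemize}
\item with probability $p_1$, take $V=R^+$ and $U$ uniform on $[G^+,G]$;
\item with probability $p_2$, take $U=G$ and $V$ uniform on $[R^+,R]$;
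\item with probability $1-p_1-p_2$, take $(U,V)=(G,R)$.
\end{itemize}
Writing $\omega(b)=(n-m)c^b/T(b)$, the weights are $p_1=\omega(\beta)$ and
\begin{equation}\label{p2}
p_2=\frac{m\,\omega'(\beta)}{\beta\,\omega(\beta)\,\pi(\beta|\bt)}\int_0^\infty\{R(\beta)-I(b\le\beta)\}\,b\,\omega(b)\,\pi(b|\bt)\,db
\end{equation}
for $m\ge2$, while $p_2=1-p_1$ for $m=1$. That all three weights are nonnegative is part of the proof.

For $0<\alpha<1$, let $\beta_L$ be the $\alpha$-quantile of (\ref{marginal}), with $\beta_L=0$ if $m\le1$. Let $\beta_U$ be the $(1-\alpha)$-quantile of $\pi^+(\beta|\bt)$, with $\beta_U=\infty$ if $m=0$.

\begin{corollary}\label{shape}
For all $n\ge2$, $c$, $\eta$ and $\beta$,
\begin{equation*}
P(\beta<\beta_L)\le\alpha\qquad\text{and}\qquad P(\beta>\beta_U)\le\alpha .
\end{equation*}
Moreover, the test of $\beta=\beta_0$ that rejects when $V$, computed at $\beta_0$, lies outside $[\alpha/2,1-\alpha/2]$ has null rejection probability exactly $\alpha$ for every $\eta$.
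\end{corollary}

\begin{proof}
If $\beta<\beta_L$, then $V\le R(\beta)\le\alpha$. If $\beta>\beta_U$, then $V\ge R^+(\beta)\ge1-\alpha$. All the claims now follow from items (i) and (iii).
\end{proof}

\begin{corollary}\label{region}
For each $\theta=(\eta,\beta)$, let $Q_\theta\subset[0,1]^2$ be a nonrandom closed set of area $1-\alpha$. Then
\begin{equation*}
\mathcal C=\big\{\theta:\ [G^+(\theta),G(\theta)]\times[R^+(\beta),R(\beta)]\ \text{meets}\ Q_\theta\big\}
\end{equation*}
contains the true parameter with probability at least $1-\alpha$.
\end{corollary}

\begin{proof}
At the true $\theta$, the event $(U,V)\in Q_\theta$ has probability $1-\alpha$ and implies $\theta\in\mathcal C$.
\end{proof}

Suppose that the data consist of $J$ independent batches, each with at least two units and its own censoring time. Theorem \ref{main} then gives $2J$ independent uniform pivots, and Corollary \ref{region} holds with $Q_\theta\subset[0,1]^{2J}$, whatever model links the parameters of the batches. This covers staggered cohorts and accelerated life tests.

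\section{Applications}

Among the priors $\eta^r\beta^q$, only those with $r=-1$ can give a proper posterior \cite{ramos}. These include the reference prior and Jeffreys' first rule ($q=-1$), and the Jeffreys prior ($q=0$). Both of these values give a proper posterior when $m\ge2$, but coverage separates them. In the next statement, a lower limit is set to $0$ when the posterior is improper.

\begin{proposition}
Fix $0<\alpha<1$. The posterior $\alpha$-quantile of $\beta$ under the prior $\eta^{-1}\beta^q$ is a lower confidence limit of level $1-\alpha$ for all $n\ge2$, $c$, $\eta$ and $\beta$ if and only if $q\le-1$. The largest of these valid limits is that of the reference prior.
\end{proposition}

\begin{proof}
Let $R_q$ be the posterior distribution function of the shape. Its density is proportional to $\beta^{q+1}\pi(\beta|\bt)$. If $q\le-1$, then $R_q\ge R$, and Corollary \ref{shape} applies.

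If $q>-1$, consider first a complete sample. Then $R_q(\beta)<R(\beta)$, and $R(\beta)$ is uniform. Raising all observations to a common power moves $R(\beta)$ continuously through $(0,1)$. Hence the open set of samples with $R_q(\beta)<\alpha<R(\beta)$ is not empty, and $P(R_q(\beta)<\alpha)>\alpha$. Since $P(m=n)\to1$ as $c\to\infty$, this inequality persists for large $c$.
\end{proof}

For the upper limit the added failure cannot be omitted, and under heavy censoring it is exactly the correction required.

\begin{proposition}
Let $n\to\infty$ and $n(\eta c)^\beta\to\Lambda\in(0,\infty)$. Then $P(\beta>\beta_U\,|\,m)\to\alpha$ for every $m\ge1$. If $\Lambda$ is large enough, the $(1-\alpha)$-quantile of the uncorrected posterior (\ref{marginal}) has limiting error greater than $\alpha$, even if it is set to $\infty$ when $m\le1$.
\end{proposition}

\begin{proof}
In the limit $m$ is Poisson$(\Lambda)$, and given $m$ the statistic $H=\beta\sum_i\delta_i\log(c/t_i)$ is Gamma$(m,1)$. Since $1-m/n\le T(b)/(nc^b)\le1$ for all $b>0$, we have
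\begin{equation*}
R(\beta)-F_{m-1}(H)\to0\quad(m\ge2),\qquad R^+(\beta)-F_m(H)\to0\quad(m\ge1).
\end{equation*}
The second relation gives the first claim. For $m\ge2$, the uncorrected limit has limiting conditional error $1-F_m(F_{m-1}^{-1}(1-\alpha))>\alpha$. At $m=2$ this equals $\alpha+\alpha\log(1/\alpha)$, which is about $0.20$ for $\alpha=0.05$. The overall limiting error is therefore at least
\begin{equation*}
\alpha+\alpha e^{-\Lambda}\big\{\tfrac12\Lambda^2\log(1/\alpha)-1-\Lambda\big\},
\end{equation*}
and this exceeds $\alpha$ for large $\Lambda$.
\end{proof}

We turn to the scale, for which no posterior mean exists, and to the quantiles
\begin{equation*}
x_p=\eta^{-1}e^{\xi/\beta},\qquad \xi=\log\{-\log(1-p)\}.
\end{equation*}
The case $\xi=0$ is $1/\eta$. Let $Y$ be the minimum of $(\eta c)^\beta$ and a standard exponential variable, and put
\begin{equation*}
\mu_\theta=\frac{E[Y\log Y]}{E[Y]},\qquad \tau_\theta^2=1+\frac{E[Y\log^2Y]}{E[Y]}-\mu_\theta^2 .
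\end{equation*}
Let $d_\theta$ be the unit vector in the direction $(\tau_\theta,\ \xi-\mu_\theta)$. Choose $\rho>0$ with $e^{-\rho^2/2}<\alpha$, and then $z_\rho\in(0,\rho)$ so that
\begin{equation*}
K_\theta=\{z\in\R^2:\ |z|\le\rho,\ |d_\theta\cdot z|\le z_\rho\}
\end{equation*}
has standard normal probability $1-\alpha$. The disc confines the nuisance direction, in the spirit of Berger and Boos \cite{bergerboos}. With $\Phi$ the standard normal distribution function, use
\begin{equation*}
Q_\theta=\{(\Phi(z_1),\Phi(z_2)):z\in K_\theta\}
\end{equation*}
in Corollary \ref{region}. Let $\mathcal I$ be the smallest closed interval containing the values of $\log x_p$ on $\mathcal C$.

\begin{theorem}\label{quantile}
For all $n\ge2$, $c$ and $\theta$, the interval $\mathcal I$ covers $\log x_p$ with probability at least $1-\alpha$. It is almost surely bounded when $m\ge2$. If $c$ and $\theta$ are fixed and $n\to\infty$, its endpoints are
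\begin{equation*}
\log\hat x_p\pm z_\rho\,\sigma_n+o_P(n^{-1/2}),\qquad \sigma_n^2=\frac{1+(\xi-\mu_\theta)^2/\tau_\theta^2}{m\beta^2},
\end{equation*}
where $\log\hat x_p$ is the maximum likelihood estimator and $\sigma_n^2$ is its asymptotic variance. Finally, $z_\rho\to\Phi^{-1}(1-\alpha/2)$ as $\rho\to\infty$.
\end{theorem}

For instance, $\alpha=0.05$ and $\rho=4$ give $z_\rho<1.963$, against $1.960$ for the Wald interval.

\begin{proof}
Coverage follows from Corollary \ref{region}. On $\mathcal C$ we have $R,G\ge\Phi(-\rho)$ and $R^+,G^+\le\Phi(\rho)$. For $m\ge2$, these inequalities confine first $\beta$ and then $\eta$ to compact subsets of $(0,\infty)$, so $\mathcal I$ is bounded.

Denote the true parameter by $\theta_0=(\eta_0,\beta_0)$, and write $\mu,\tau,d,K$ for the values at $\theta_0$. The profile log-likelihood is, up to a constant,
\begin{equation*}
l(\beta)=m\log\beta+\beta\sum_i\delta_i\log t_i-m\log T(\beta),
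\end{equation*}
and its maximizer $\hat\beta$ is strongly consistent. By the law of large numbers, $l''/m$ converges almost surely and locally uniformly to a continuous function whose value at $\beta_0$ is $-\tau^2/\beta_0^2$. On the parameter space use the coordinates
\begin{equation*}
g=\sqrt m\,\log\{\eta^\beta T(\beta)/m\},\qquad h=\sqrt m\,\tau(\beta-\hat\beta)/\beta_0 .
\end{equation*}
The maximum likelihood estimator is their origin, and the observed information there tends to the identity matrix.

Both $\pi(\beta|\bt)$ and $\pi^+(\beta|\bt)$ are log-concave. They differ from $e^{l(\beta)}$ by factors whose logarithmic derivatives stay bounded near $\beta_0$. As functions of $h$, divided by their values at $0$, they therefore tend to $e^{-h^2/2}$, and log-concavity gives an exponential majorant. Hence $R-\Phi(h)$ and $R^+-\Phi(h)$ tend to zero uniformly in $\beta$. By the central limit theorem for $F_m$, so do $G-\Phi(g)$ and $G^+-\Phi(g)$, uniformly in $\theta$.

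It follows that $(g,h)$ is eventually bounded on $\mathcal C$. On bounded sets of $(g,h)$ we have $\theta\to\theta_0$ and $d_\theta\to d$ uniformly. Thus, for each $\varepsilon>0$, the image of $\mathcal C$ in these coordinates eventually lies between $(1-\varepsilon)K$ and $(1+\varepsilon)K$. Now
\begin{equation*}
\beta\log x_p=\xi+\log\{T(\beta)/m\}-g/\sqrt m,\qquad (\log T)'(\hat\beta)\to\mu/\beta_0-\log\eta_0 .
\end{equation*}
A first-order expansion gives, uniformly on bounded sets,
\begin{equation*}
\sqrt m\,\beta_0(\log x_p-\log\hat x_p)=-g-(\xi-\mu)h/\tau+o(1).
\end{equation*}
Equivalently, $\log x_p-\log\hat x_p=-\sigma_n\{d\cdot(g,h)+o(1)\}$. This identifies $\sigma_n^2$ as the inverse information for $\log x_p$. It also gives the endpoints, because $d\cdot z$ ranges over $[-z_\rho,z_\rho]$ on $K$. The last claim follows from
\begin{equation*}
\alpha-e^{-\rho^2/2}\le2\Phi(-z_\rho)\le\alpha.\qedhere
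\end{equation*}
\end{proof}

The propriety results of \cite{ramos} allow each unit its own independent censoring time. No coverage guarantee for an uncorrected posterior can hold in that generality, however the prior is chosen and however many failures are required.

\begin{theorem}\label{random}
Let the prior, proper or not, have a positive density on $(0,\infty)^2$. Suppose that its posterior is proper for almost every complete sample of each size at least $m_0$. Fix the true parameter $(\eta_0,\beta_0)$, an integer $M\ge m_0$ and $0<\varepsilon<1$. Then there are a sample size and a two-point censoring distribution on $(0,\infty]$ such that, with probability greater than $1-\varepsilon$, at least $M$ units fail, the posterior is proper, and the posterior probability of $\beta\le\beta_0$ is less than $\varepsilon$.
\end{theorem}

\begin{proof}
Let the censoring times be independent, equal to $\infty$ with probability $\Lambda/n$ and to $c_n$ otherwise, where $n(\eta_0c_n)^{\beta_0}=\varepsilon/2$. Condition on there being $j\ge M$ units of the first kind. With probability at least $e^{-\varepsilon/2}$, none of the other units fails. The posterior is then the posterior of a complete sample of size $j$, reweighted by
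\begin{equation*}
\exp\{-(n-j)(\eta c_n)^\beta\}.
\end{equation*}
This factor is at most $1$. As $n\to\infty$, it tends to $0$ if $\beta<\beta_0$ and to $1$ if $\beta>\beta_0$. By dominated convergence, the posterior probability of $\beta\le\beta_0$ tends to zero for almost every such complete sample. The probability in the statement therefore has lower limit at least $e^{-\varepsilon/2}P\{\text{Poisson}(\Lambda)\ge M\}$, which exceeds $1-\varepsilon$ for large $\Lambda$.
\end{proof}

\section{Other distributions and censoring schemes}

Suppose now that $\beta\log(\eta X)$ has a known density $f$ with survival function $S$, and keep the prior $1/(\eta\beta)$. Call $f$ \emph{regular} if it is positive, log-concave and $C^2$ on $\R$, and if $f$, $f'$ and $f''$ are $O(e^{-\epsilon|z|})$ for some $\epsilon>0$. The logistic density is regular. So are the densities of Prentice's generalized gamma family \cite{prentice},
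\begin{equation}\label{gg}
f(z)\propto\exp\big(z/\kappa-e^{\kappa z}/\kappa^2\big)\quad(\kappa\ne0),\qquad f(z)\propto e^{-z^2/2}\quad(\kappa=0).
\end{equation}
The values $\kappa=1,0,-1$ give Weibull, lognormal and Fr\'echet lifetimes.

We also allow progressive hybrid censoring. Fix integers $n=k_0>k_1>\cdots>k_r=0$ with $r\ge2$. At the $j$th failure, $s_j=k_{j-1}-k_j-1$ survivors are withdrawn at random, so that $k_j$ remain. The test ends at time $c$ or at the $r$th failure, whichever comes first. Type I censoring has $s_j=0$ for all $j$, and ordinary hybrid censoring has $s_j=0$ for $j<r$.

As before, $R$ is the marginal posterior distribution function of $\beta$, and $G$ is the conditional posterior distribution function of $\eta$ given $\beta$. In the augmented sample, one unit still on test at time $c$, if there is any, is recorded as a failure at $c$. The conventions for $m\le1$ are unchanged.

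\begin{theorem}\label{general}
Let $f$ be regular.
\begin{itemize}
\item[(a)] For every such censoring scheme, $P(R(\beta)\le\alpha)\le\alpha$ for all $0<\alpha<1$. Thus the lower credible limit for the shape has at least its nominal coverage.
\item[(b)] Suppose either that $f$ is of the form (\ref{gg}) and the censoring is of Type I, or that the lifetimes are Weibull and $s_1\le\cdots\le s_r$. Then there are $U$ and $V$ satisfying items (i) and (ii) of Theorem \ref{main}. In particular, both inequalities of Corollary \ref{shape} hold, and so does Corollary \ref{region}.
\end{itemize}
\end{theorem}

The proof is in Appendix B.

\begin{corollary}
Item (b) also applies, through the reciprocals of the observations, to a sample from (\ref{gg}) that is left censored at a fixed detection limit.
\end{corollary}

\begin{proof}
The map $X\mapsto1/X$ turns left censoring into Type I right censoring and replaces $(\eta,\beta,\kappa)$ by $(1/\eta,\beta,-\kappa)$.
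\end{proof}

\section{Discussion}

Under Type I censoring, the reference posterior of the Weibull distribution keeps its frequentist meaning up to one failure. In practice one fits the model twice, the second time with one censoring indicator changed. The lower limit for the shape is read from the first fit and the upper limit from the second. No minimum number of failures is needed. The same two fits give guaranteed intervals for the scale and the quantiles, which do not rely on posterior moments.

Three questions remain open. First, the intervals of Theorem \ref{quantile} are projections of a joint region, and we have not proved a guarantee for the marginal credible limits of $\eta$ or $x_p$. Second, for log-logistic lifetimes we have proved only the one-sided statement (a). Third, Theorem \ref{random} excludes uncorrected posteriors under random censoring, but it does not exclude a correction that converts the least favorable censored unit into a failure. We do not know whether that correction is always sufficient.

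\section*{Appendix A - Preliminaries}

We work in the setting of Section 4, with $f$ regular. Fix the true parameter $(\eta,\beta)$ and put $\zeta=\beta\log(\eta c)$. If the failures occur at $t_{(1)}<\cdots<t_{(m)}$, let $y_j=\beta\log(c/t_{(j)})$. Then $y$ belongs to the cone
\begin{equation*}
\Y_m=\{y_1>\cdots>y_m>0\},
\end{equation*}
where $\Y_0$ is a single point of unit mass. Describe a generic parameter $(\eta',\beta')$ by $a=\beta'\log(\eta'c)$ and $v=\beta'/\beta$. The true parameter becomes $(\zeta,1)$, and the prior becomes proportional to $v^{-2}\,da\,dv$.

Write $k=k_m$ and $f_j=fS^{s_j}$. Each $f_j$ is log-concave and satisfies the same exponential bounds as $f$. The unnormalized posterior density is
\begin{equation*}
\ell(a,v;y)=v^{m-2}S(a)^k\prod_{j=1}^mf_j(a-vy_j).
\end{equation*}
The data have density $\gamma_mL(y)$ on $\Y_m$, where
\begin{equation*}
L(y)=\ell(\zeta,1;y),\qquad\gamma_0=1,\qquad\gamma_{m+1}=k_m\gamma_m .
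\end{equation*}
Suppressing $y$, we have
\begin{align*}
w(v)&=\int_{\R}\ell(a,v)\,da,&G&=\frac1{w(1)}\int_{-\infty}^\zeta\ell(a,1)\,da&&(m\ge1),\\
W&=\int_0^\infty w(v)\,dv,&R&=\frac1W\int_0^1w(v)\,dv&&(m\ge2).
\end{align*}
For $m<r$, the superscript $+$ means evaluation at the point $(y,0)$ of the closure $\overline\Y_{m+1}$. In particular, $\ell^+=v\{f(a)/S(a)\}\ell$. When $m=r$, every term carrying the factor $k=0$ is omitted.

Put $\Delta(y)=y_1$ if $k>0$ and $\Delta(y)=y_1-y_m$ if $k=0$. Note that $\Delta^+=y_1$ for $1\le m<r$.

\begin{aprop}\label{regularity}
For $m\ge1$, the functions $w(1)$ and $G$ are $C^2$ on $\overline\Y_m$. For $m\ge2$, the functions $W$ and $R$ are $C^1$ on $\overline\Y_m\cap\{\Delta>0\}$, and the preimage under $(G,R)$ of a compact subset of $(0,1)^2$ is a compact subset of that domain. For $1\le m<r$, the preimage under $R^+$ of a compact subset of $(0,1)$ is a compact subset of $\overline\Y_m\cap\{y_1>0\}$.
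\end{aprop}

\begin{proof}
We have $S(a)=O(e^{-\epsilon\max(a,0)})$, together with
\begin{equation*}
|a-vy_1|+\max(a,0)\ge vy_1,\qquad|a-vy_1|+|a-vy_m|\ge v(y_1-y_m).
\end{equation*}
Hence $\ell$ and its derivatives of order at most two in $(a,y)$ are bounded by a constant times
\begin{equation}\label{bound}
v^{m-2}(1+v)^2\exp\{-\epsilon(|a-vy_1|+v\Delta)/2\}.
\end{equation}
This justifies differentiation under the integrals and gives the smoothness claims.

The identity $\ell(a,v;sy)=s^{2-m}\ell(a,sv;y)$ shows that $R(sy)$ is the posterior probability of $v\le s$ given $y$. If $k=0$, then $R$ is also unchanged by a common translation of the $y_j$. Thus $R(y)$ is the posterior probability of $v\le\Delta(y)$ given a normalized sample with $y_1=1$, and with $y_m=0$ if $k=0$. These normalized samples form a compact set on which $\Delta=1$ and $W$ is bounded away from zero. By (\ref{bound}), $R\to0$ uniformly as $\Delta\to0$, and $R\to1$ uniformly as $\Delta\to\infty$.

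This proves the compactness claims for $R^+$, and for $(G,R)$ when $k>0$. When $k=0$, translation also shows that $G\to0$ if $y_m\to\infty$ with $\Delta$ bounded, which settles the remaining case.
\end{proof}

Let $\partial_j=\partial/\partial y_j$. We use the translation and dilation vector fields
\begin{equation*}
D_0=\sum_j\partial_j,\qquad D_1=\sum_jy_j\partial_j .
\end{equation*}
They satisfy $\dv D_0=0$, $\dv D_1=m$ and $D_0D_1-D_1D_0=D_0$. Both are tangent to the faces $y_j=y_{j+1}$ of the cone. On the remaining face $y_m=0$, which is a copy of $\Y_{m-1}$, their outward normal components are $-1$ and $0$, respectively.

\begin{aprop}\label{identities}
For $m\ge1$,
\begin{gather}
D_0w=-kw^+,\qquad D_1w=\partial_v(vw)-(m-1)w,\label{id1}\\
w(1)D_0G=-L+kw^+(1)(G-G^+).\label{id2}
\end{gather}
For $m\ge2$ and $\Delta>0$,
\begin{equation}\label{id3}
\begin{aligned}
D_0W&=-kW^+,&\qquad WD_0R&=kW^+(R-R^+),\\
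D_1W&=-(m-1)W,&WD_1R&=w(1).
\end{aligned}
\end{equation}
Consequently, for $1\le m<r$,
\begin{equation}\label{id4}
D_1W^+=-mW^+,\qquad W^+D_1R^+=w^+(1).
\end{equation}
\end{aprop}

\begin{proof}
Direct differentiation gives
\begin{equation*}
D_0\ell=-v\,\partial_a\ell-k\ell^+,\qquad D_1\ell=\partial_v(v\ell)-(m-1)\ell .
\end{equation*}
Integrating over $a\in\R$ gives (\ref{id1}). Integrating the first identity over $a\le\zeta$ at $v=1$ gives $D_0\{w(1)G\}=-L-kw^+(1)G^+$, and hence (\ref{id2}). For $m\ge2$, the bound (\ref{bound}) shows that $vw(v)$ vanishes at $0$ and at $\infty$. Integrating (\ref{id1}) over $(0,\infty)$ and over $(0,1)$ then gives (\ref{id3}). Finally, (\ref{id4}) is the second line of (\ref{id3}) for $m+1$ failures, evaluated at $(y,0)$.
\end{proof}

Write $E_v$ and $\operatorname{Cov}_v$ for expectation and covariance under the conditional posterior density $\ell(\cdot,v)/w(v)$ of $a$.

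\begin{aprop}\label{monotone}
We have $\partial_jG\le0$ for every $j$, and $G^+\le G$ and $R^+\le R$.
\end{aprop}

\begin{proof}
The cases fixed by convention are immediate. Otherwise,
\begin{equation}\label{dG}
\partial_jG=\operatorname{Cov}_1\big(I(a\le\zeta),\,-(\log f_j)'(a-y_j)\big)\le0,
\end{equation}
since the first function is nonincreasing in $a$ and the second is nondecreasing. The hazard $f/S$ is nondecreasing, which gives $G^+\le G$. If $v_2>v_1$, then $\ell(a,v_2)/\ell(a,v_1)$ is nondecreasing in $a$, because each $f_j$ is log-concave and $y_j\ge0$. Therefore $w^+(v)/w(v)=vE_v[f(a)/S(a)]$ is increasing in $v$, which gives $R^+\le R$.
\end{proof}

\section*{Appendix B - Proof of Theorems \ref{main} and \ref{general}}

We attach to each sample a signed measure $\nu_y$ of total mass one on the rectangle $[G^+,G]\times[R^+,R]$. We show that its expectation is Lebesgue measure on the unit square, and then that $\nu_y$ is nonnegative under the hypotheses of item (b).

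\medskip\noindent\emph{Step 1: definition of $\nu_y$.} For $m\ge1$, put
\begin{equation*}
B=-kW^+(R-R^+)D_1G,\qquad C=kw^+(1)(G-G^+),\qquad A=L-B-C .
\end{equation*}
Proposition \ref{monotone} gives $B,C\ge0$, and (\ref{id2}) gives
\begin{equation}\label{AB}
A+B=-w(1)D_0G .
\end{equation}
For $m\ge2$, it follows from (\ref{id3}) that
\begin{equation}\label{A}
A=W\,(D_1G\,D_0R-D_0G\,D_1R).
\end{equation}
For $m=1$ we have $k>0$, $R=1$ and $D_1=y_1D_0$. By (\ref{id1}), $ky_1w^+=-\partial_v(vw)$, so that $ky_1W^+(1-R^+)=w(1)$. Comparison with (\ref{AB}) shows that $A=0$ in this case.

Define $\nu_y$ as the sum of the following three measures:
\begin{itemize}
\item mass $A/L$ at the point $(G,R)$;
\item mass $B/L$ spread uniformly on $\{G\}\times[R^+,R]$;
\item mass $C/L$ spread uniformly on $[G^+,G]\times\{R^+\}$.
\end{itemize}
For $m=0$, let $\nu_y$ be the uniform probability on $[G^+,1]\times[0,1]$. In that case $\ell^+(a,1)=f(a)S(a)^{n-1}$, so $k_0w^+(1)=1$ and $L=S(\zeta)^n=1-G^+$. Let
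\begin{equation*}
\nu=\sum_{m=0}^r\gamma_m\int_{\Y_m}L(y)\,\nu_y\,dy
\end{equation*}
be the expectation of $\nu_y$.

To see that $\nu$ is well defined, note first that $0\le C\le L$, by (\ref{AB}) and Proposition \ref{monotone}. Next, write $y=sy^\circ$ with $y_1^\circ=1$. The function $W^+$ is homogeneous of degree $-m$, and $G$ is monotone in $s$ with values in $[0,1]$. Hence, for $1\le m<r$,
\begin{equation*}
\int_{\Y_m}B\,dy\le k\int W^+(y^\circ)\int_0^\infty|\partial_sG(sy^\circ)|\,ds\,dy^\circ\le k\int W^+(y^\circ)\,dy^\circ<\infty .
\end{equation*}
Thus $\nu$ is a finite signed measure of total mass one. Since $A=0$ when $m=1$, it is carried by the open square $(0,1)^2$.

\medskip\noindent\emph{Step 2: the first marginal of $\nu$ is uniform.} Let $\psi\in C_c^\infty(0,1)$, and put
\begin{equation*}
N_m=\int_{\Y_m}w^+(1)\,\psi(G^+)\,dy,\qquad0\le m<r .
\end{equation*}
For $m\ge1$, equations (\ref{id1}) and (\ref{AB}) give
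\begin{equation*}
\dv\{w(1)\psi(G)D_0\}=-(A+B)\psi'(G)-kw^+(1)\psi(G).
\end{equation*}
The right side is integrable, because $0\le A+B\le L$ and $w^+(1)=O(e^{-\epsilon y_1/2})$. There is no flux at infinity. Indeed, $|\psi(G)|$ is at most a constant times $G$, and the bound $f_j(z)=O(e^{\epsilon z})$ gives $w(1)G=O(e^{-\epsilon\sum_jy_j})$. By the divergence theorem, the integral of the display over $\Y_m$ is $-N_{m-1}$. Writing $u$ for the first coordinate of the square, we obtain
\begin{align*}
\int_{\Y_m}L\int\psi'(u)\,d\nu_y\,dy
&=\int_{\Y_m}\big[(A+B)\psi'(G)+kw^+(1)\{\psi(G)-\psi(G^+)\}\big]\,dy\\
&=N_{m-1}-k_mN_m .
\end{align*}
For $m=0$, the left side equals $-\psi(G^+)=-k_0N_0$. Multiply by $\gamma_m$ and sum over $m$. Since $\gamma_{m+1}=k_m\gamma_m$ and $k_r=0$, the sum telescopes to $\int\psi'(u)\,d\nu=0$. The first marginal therefore has zero distributional derivative and total mass one, so it is uniform.

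\medskip\noindent\emph{Step 3: $\nu$ is Lebesgue measure.} Let $\varphi\in C_c^\infty((0,1)^2)$, and let $\dot\varphi$ be its derivative in the second argument. Put $I_0=0$ and, for $1\le m<r$,
\begin{equation*}
I_m=\int_{\Y_m}W^+(D_1G^+)\,\varphi(G^+,R^+)\,dy,\qquad
J_m=\int_{\Y_m}W^+(D_1G)\,\varphi(G,R^+)\,dy .
\end{equation*}
By Proposition \ref{regularity}, these integrals are finite. For the same reason, the two fields to which we now apply the divergence theorem extend by zero to $C^1$ fields with compact support in $\overline\Y_m$.

For $m\ge2$, consider the vector field
\begin{equation*}
Z=W\{(D_1G)D_0-(D_0G)D_1\}.
\end{equation*}
It satisfies $ZG=0$ and, by (\ref{A}), $ZR=A$. Using (\ref{id3}) and the commutation relation,
\begin{align*}
\dv Z&=(D_0W)D_1G-(D_1W+mW)D_0G+W(D_0D_1-D_1D_0)G\\
&=-kW^+D_1G .
\end{align*}
The outward normal component of $Z$ is $-WD_1G$ on the face $y_m=0$ and zero on the other faces. The divergence theorem for $\varphi(G,R)Z$ therefore gives
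\begin{equation*}
\int_{\Y_m}\big[A\,\dot\varphi(G,R)-kW^+(D_1G)\,\varphi(G,R)\big]\,dy=-I_{m-1}.
\end{equation*}
This also holds for $m=1$, where $A=0$ and $\varphi(G,1)=0$. The point mass and the vertical segment contribute
\begin{equation*}
A\,\dot\varphi(G,R)-kW^+(D_1G)\{\varphi(G,R)-\varphi(G,R^+)\}
\end{equation*}
to $L\int\dot\varphi\,d\nu_y$. The integral of this contribution over $\Y_m$ is thus
\begin{equation}\label{part1}
-I_{m-1}+k_mJ_m .
\end{equation}

For the horizontal segment, let $1\le m<r$ and $H=\int_{G^+}^G\varphi(u,R^+)\,du$. By (\ref{id4}), the field $W^+D_1$ has zero divergence. It is tangent to every face, so $\int_{\Y_m}W^+D_1H\,dy=0$. Again by (\ref{id4}),
\begin{align*}
W^+D_1H={}&w^+(1)\int_{G^+}^G\dot\varphi(u,R^+)\,du\\
&+W^+(D_1G)\,\varphi(G,R^+)-W^+(D_1G^+)\,\varphi(G^+,R^+).
\end{align*}
The horizontal segment contributes $k$ times the first term on the right to $L\int\dot\varphi\,d\nu_y$. The integral of this contribution over $\Y_m$ is thus
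\begin{equation}\label{part2}
k_m(I_m-J_m).
\end{equation}

Adding (\ref{part1}) and (\ref{part2}) gives $k_mI_m-I_{m-1}$. The case $m=0$ contributes nothing, because $\nu_y$ is then uniform in the second coordinate. Hence
\begin{equation*}
\int\dot\varphi\,d\nu=\sum_{m=1}^r\gamma_m(k_mI_m-I_{m-1})=0 .
\end{equation*}
So the distributional derivative of $\nu$ in the second coordinate vanishes, and $\nu$ is the product of its first marginal with the uniform law. By Step 2, $\nu$ is Lebesgue measure on $(0,1)^2$.

\medskip\noindent\emph{Proof of item (a) of Theorem \ref{general}.} If $R\le\alpha$, then $\nu_y([0,1]\times[0,\alpha])=1$. If $R>\alpha$, this strip omits the point $(G,R)$, so its measure is nonnegative because $B,C\ge0$. Thus $I(R\le\alpha)\le\nu_y([0,1]\times[0,\alpha])$ for every sample. Taking expectations gives $P(R\le\alpha)\le\alpha$.

\medskip\noindent\emph{Proof of item (b) of Theorem \ref{general}.} It suffices to show that $A\ge0$ for $m\ge2$. Then $\nu_y$ is a probability measure on the required rectangle, and by Step 3 a draw $(U,V)$ from it is uniform on the square.

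Under either hypothesis,
\begin{equation*}
-(\log f_j)'(z)=\frac{(1+s_j)e^{\kappa z}-1}{\kappa},
\end{equation*}
where $s_j=0$ unless $\kappa=1$, and the right side means $z$ if $\kappa=0$. Put $b_j=(1+s_j)e^{-\kappa y_j}$. By (\ref{dG}), $\partial_jG=-\lambda b_j$ with the same $\lambda\ge0$ for every $j$. Substituting in (\ref{A}) gives
\begin{equation}\label{pairs}
A=\lambda W\sum_{i<j}b_ib_j\,(y_i-y_j)\Big(\frac{\partial_iR}{b_i}-\frac{\partial_jR}{b_j}\Big).
\end{equation}
Since $I(v\le1)-R$ has posterior mean zero,
\begin{equation*}
\frac{\partial_jR}{b_j}=\frac1W\int_0^\infty\{I(v\le1)-R\}\,q_j(v)\,w(v)\,dv,
\end{equation*}
where $q_j(v)=\{\partial_j\log w(v)-\partial_j\log w(1)\}/b_j$. We have $\partial_j\log w(v)=-vE_v[(\log f_j)'(a-vy_j)]$, and therefore
\begin{equation*}
q_j(v)=\begin{cases}
\dfrac1\kappa\Big\{vE_v[e^{\kappa a}]\,e^{\kappa(1-v)y_j}-E_1[e^{\kappa a}]+(1-v)\dfrac{e^{\kappa y_j}}{1+s_j}\Big\},&\kappa\ne0,\\[10pt]
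vE_v[a]-E_1[a]+(1-v^2)y_j,&\kappa=0 .
\end{cases}
\end{equation*}
If $i<j$, then $y_i>y_j$ and $s_i\le s_j$. Term by term, the display shows that $(1-v)\{q_i(v)-q_j(v)\}\ge0$. The factor $I(v\le1)-R$ also has the sign of $1-v$. Hence $\partial_iR/b_i\ge\partial_jR/b_j$, and every term of (\ref{pairs}) is nonnegative.

\medskip\noindent\emph{Proof of Theorem \ref{main}.} Items (i) and (ii) are the case $\kappa=1$, $s_j=0$ of item (b). For item (iii) it remains to compute the weights when $1\le m<n$. Put
\begin{equation*}
s(v)=k+\sum_je^{-vy_j}=\frac{k}{\omega(\beta v)},\qquad x=e^\zeta s(1).
\end{equation*}
Given $v$, the posterior law of $e^as(v)$ is Gamma$(m,1)$. It follows that
\begin{gather*}
\frac{w^+(v)}{w(v)}=\frac{mv}{s(v)},\qquad
\frac L{w(1)}=\frac{x^me^{-x}}{(m-1)!}=m(G-G^+),\\
D_1G=\frac L{w(1)}\,\frac{s'(1)}{s(1)} .
\end{gather*}
Thus $C/L=k/s(1)=\omega(\beta)=p_1$. For $m=1$ we have $A=0$, so $B/L=1-p_1$. For $m\ge2$,
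\begin{equation*}
\frac BL=\frac{\beta\,\omega'(\beta)}{\omega(\beta)}\cdot\frac m{w(1)}\int_0^\infty\{R-I(v\le1)\}\,v\,\omega(\beta v)\,w(v)\,dv .
\end{equation*}
Since $w(v)/W=\beta\,\pi(\beta v|\bt)$, the substitution $b=\beta v$ turns this into (\ref{p2}). None of $p_1$, $p_2$, $R$ and $R^+$ involves $\eta$, which proves item (iii). \qed

\end{document}
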